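# Generalizing Off-Policy Learning When the Nuisance Functions Are Fitted on the Biased Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatt, Tschernutter, and Feuerriegel protect a policy against sample selection bias by reweighting its direct, inverse propensity, or doubly robust scores in the least favorable way. Their selection variable may depend on treatment and outcome, so it also distorts the nuisance functions from which the scores are built. We ask what the reweighted criterion guarantees when these functions are fitted on the selected sample. At the true level of bias, all three versions can understate the target policy value, even with infinite data. We determine exactly how much the uncertainty set must grow to prevent this. No enlargement repairs the direct score. The inverse propensity score needs an enlargement of first order in the bias, and the doubly robust score needs one of second order. The main step is to show that the identified set of all policy values lies between two sets of reweighted doubly robust scores. Both radii are explicit and optimal, for every level of bias and any number of sequential decisions. Changing one constant in the original method then gives a valid generalization bound and a policy that is minimax up to second order.

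## 1 Introduction

Personalized policies are often learned from subjects who do not represent the population to be treated. Hatt, Tschernutter, and Feuerriegel [9] address this without any data from the target population. They compute a standard off-policy score for each subject, let an adversary reweight the scores by factors in an interval $[l,u]$, and choose the policy with the best worst-case average.

Their model lets inclusion in the sample depend on the treatment and the outcome, as it does in registries or under dropout. This creates a difficulty. The scores contain an outcome regression, a behavior policy, or both. The generalization bound in [9] rests on an identity that holds when these nuisance functions are those of the *target* population. Estimators computed from the sample converge to those of the *training* population. Selection can change both functions at once, so double robustness in its usual sense does not apply.

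In this paper, we ask whether a larger uncertainty set can absorb this error, and how large it must be. Let $\kappa=u/l$, and let $\eta$ be a lower bound on the treatment probabilities in the training data. For a single decision, the smallest ratio of weights that yields an upper bound for every distribution is

$$
\underbrace{\infty}_{\text{direct}},\qquad
\underbrace{\kappa^2\,\frac{\eta+(1-\eta)\kappa}{\eta\kappa+1-\eta}}_{\text{inverse propensity}},\qquad
\underbrace{\kappa+(1-\eta)(\kappa-1)^2}_{\text{doubly robust}} .
$$

We also find the largest ratios at which the criteria are never conservative, and we solve both problems for any number of sequential decisions. Only the doubly robust score bounds the true worst case nontrivially from both sides. Since this score is, after centering, the influence function of the policy value, the result says that the derivative at the training distribution controls the effect of selection bias of any size.

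## 2 Preliminaries

This section fixes the notation, states the question, and compares it with earlier work.

### 2.1 Setup

A record is $O=(X_1,T_1,\dots,X_H,T_H,Y)$, with covariates $X_h$, treatments $T_h$ from a finite set, and an outcome with $|Y|\le C$. Lower outcomes are better. The setting of [9] is $H=1$ with two treatments. The information before and after the $h$-th treatment is

$$
\mathcal F_h=\sigma(X_1,T_1,\dots,X_h),\qquad \mathcal G_h=\sigma(\mathcal F_h,T_h),
$$

and $\mathcal F_{H+1}=\sigma(O)$. A policy $\pi$ assigns treatment probabilities to each history.

Let $Q$ be the target distribution. Consistency and sequential ignorability hold in the target population, so the value of a policy is given by the g-formula [18] under $Q$. The training distribution is $P=Q(\,\cdot\mid S=1)$, where $S$ is the selection variable. Throughout, $\mathbb E$ is the expectation under $P$.

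**Assumption 1.** Under $P$, every treatment has probability at least $\eta\in(0,1/2]$ given $\mathcal F_h$, for every $h$. We write $\bar\eta=1-\eta$.

With $p=Q(S=1)$, the odds-ratio bound $\Gamma>1$ of [9] is equivalent to

$$
l\le \frac{dQ}{dP}\le u,\qquad l=p+\frac{1-p}{\Gamma},\qquad u=p+(1-p)\Gamma .
$$

Their criterion is self-normalized and depends only on $\kappa=u/l$. We therefore use the *radius* $a=\kappa-1>0$ and the uncertainty set

$$
\mathcal R_a=\{R=R(O):\ 1\le R\le 1+a\}.
$$

Let $V_R(\pi)$ be the policy value under the distribution with density $R/\mathbb E[R]$ with respect to $P$. The choice $R\equiv1$ gives $V_{\rm Train}(\pi)$. The *true worst-case policy value* is

$$
\overline V_a(\pi)=\sup_{R\in\mathcal R_a}V_R(\pi).
$$

Every $R\in\mathcal R_a$ can occur, by selecting subjects with probability $1/R$. Hence $\overline V_a$ is the sharp bound when all we know is that selection probabilities differ by a factor of at most $\kappa$.

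### 2.2 Problem Formulation

Let $e_h$ and $\pi_h$ be the probabilities that $P$ and $\pi$ give to the observed treatment $T_h$, given $\mathcal F_h$. Put $\rho_h=\prod_{j\le h}\pi_j/e_j$, with $\rho_0=1$. The training outcome regressions are defined backwards by

$$
v_{H+1}=Y,\qquad q_h=\mathbb E[v_{h+1}\mid\mathcal G_h],\qquad v_h=\mathbb E[(\pi_h/e_h)\,q_h\mid\mathcal F_h].
$$

The direct (DM), inverse propensity (IPW), and doubly robust (DR) scores [4, 11, 19] are

$$
\psi^{\rm DM}(\pi)=v_1,\qquad
\psi^{\rm IPW}(\pi)=\rho_HY,\qquad
\psi^{\rm DR}(\pi)=v_1+\sum_{h=1}^H\rho_h(v_{h+1}-q_h).
$$

Each has mean $V_{\rm Train}(\pi)$. For $H=1$, they are the limits of the three scores of [9] when the nuisance functions are consistently estimated from the training data. (The extra normalizing factor in their inverse propensity score tends to one.) At radius $b\ge0$, the population version of their criterion is

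$$
U_b(\psi)=\sup_{W\in\mathcal R_b}\frac{\mathbb E[W\psi]}{\mathbb E[W]}.
$$

In $\overline V_a$ the nuisance functions move with the weights. In $U_b$ they stay at their training values.

**Definition 1.** (Outer and inner radii.) Fix $a$, $\eta$, $H$, and a score $\psi$. A radius $b$ is *outer* if $\overline V_a(\pi)\le U_b(\psi(\pi))$ for every policy and every $P$ satisfying Assumption 1. It is *inner* if the reverse inequality always holds.

An outer radius gives a valid guarantee. An inner radius limits how conservative the criterion is. The method of [9] uses $b=a$. Our goal is to find the smallest outer radius and the largest inner radius of each score.

### 2.3 Related Work

**Bounded selection probabilities.** Aronow and Lee [1] bound a population mean by worst-case reweighting. Tudball et al. [22] extend this approach to further estimands, such as ratios of means, and develop inference for the resulting optimization problems. For the mean of a fixed function, reweighting at the nominal radius is exact. Our question arises because the scores in [9] themselves depend on the distribution.

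**External validity and robust policy learning.** Lei, Sahoo, and Wager [15] obtain sharp worst-case values and optimal policies under biased sampling, and [2, 17] bound treatment effects. These works assume an internally valid trial. Doubly robust methods for distributionally robust learning [13, 16] likewise assume ignorability in the training population. We do not make this assumption, because selection on treatment and outcome can destroy it [10]. Bounds for such selection are available for binary outcomes under other sensitivity models [7, 21]. Reweighted doubly robust scores also appear in sensitivity analysis for confounding [6, 23], where the model directly bounds the deviation from the observed propensity score.

**Linearized sensitivity analysis.** Reweighting an influence function is a classical way to approximate the effect of a perturbation [8]. Small-radius expansions are given in [14], and an approximation for data dropping, with additive error bounds, in [5]. Our bounds have no remainder term, hold at every radius, and depend on the distribution only through $\eta$. To our knowledge, no such comparison was known for policy values or treatment effects, even for $H=1$.

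## 3 Worst-Case Policy Values with Training Nuisance Functions

We first express the target value through training quantities (Section 3.1). We then compare it with reweighted doubly robust scores (Section 3.2), determine all radii (Section 3.3), and translate the result back to $l$ and $u$ (Section 3.4).

### 3.1 Effect of Selection on the Behavior Policy

For $R\in\mathcal R_a$, define

$$
r_h=\mathbb E[R\mid\mathcal F_h],\qquad m_h=\mathbb E[R\mid\mathcal G_h],\qquad c_h=\prod_{j\le h}\frac{r_j}{m_j},\qquad c_0=1,
$$

and set $g=1+\bar\eta a$. We call a bounded variable $Z$ *balanced* if $\mathbb E[Z\mid\mathcal G_h]=\mathbb E[Z\mid\mathcal F_h]$ for all $h\le H$. A positive weight is balanced exactly when it leaves the behavior policy unchanged.

**Proposition 1.** *For $R\in\mathcal R_a$, the variable $Z=c_HR$ is balanced, $\mathbb E[Z\mid X_1]=\mathbb E[R\mid X_1]$, and*

$$
V_R(\pi)=\frac{\mathbb E[Z\,\psi^{\rm IPW}(\pi)]}{\mathbb E[Z]}\quad\text{for all }\pi. \tag{1}
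$$

*Moreover, $\big((1+\eta a)/\kappa\big)^h\le c_h\le g^h$.*

The proof is in Appendix A.1. The factor $c_H$ corrects the training propensities, and it can push the weight out of $[1,\kappa]$ on both sides.

### 3.2 Transferring Weights to the Doubly Robust Score

Define

$$
a_-=\frac{a}{1+H\bar\eta a},\qquad a_+=a\,(1+\bar\eta a)^H .
$$

**Theorem 1.** (Transfer of weights.) *Under Assumption 1, consider the identity*

$$
V_R(\pi)=\frac{\mathbb E[W\psi^{\rm DR}(\pi)]}{\mathbb E[W]}\quad\text{for all policies }\pi. \tag{2}
$$

1. *For every $R\in\mathcal R_a$, there is a $W\in\mathcal R_{a_+}$ that satisfies (2) and $\mathbb E[W\mid X_1]=\mathbb E[R\mid X_1]$.*
2. *For every $W\in\mathcal R_{a_-}$, there is an $R\in\mathcal R_a$ that satisfies (2).*

*In particular, for every policy,*

$$
U_{a_-}\big(\psi^{\rm DR}(\pi)\big)\ \le\ \overline V_a(\pi)\ \le\ U_{a_+}\big(\psi^{\rm DR}(\pi)\big). \tag{3}
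$$

The proof is in Appendix A.2. It starts from two classical properties of the doubly robust score [4, 19]. The score agrees on average with the inverse propensity score under any balanced weight, and it is orthogonal to every martingale that moves only at treatment steps. We may therefore add such a martingale to the weight $Z$ in (1). The work lies in choosing it so that the sum stays in the smallest possible range.

In each part, one weight serves all policies at once. The same radii therefore apply to treatment effects, to improvements over a baseline policy, and to worst-case regret.

Smoothness alone does not give a result of this kind. For example, the squared mean has a vanishing influence function at mean zero, so no reweighting of that function detects its sensitivity.

Theorem 1 also bounds the relative error at the nominal radius. Let $\Delta_a(\pi)=\overline V_a(\pi)-V_{\rm Train}(\pi)$ be the worst-case generalization gap.

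**Corollary 1.** (Relative error.) *Under Assumption 1, every policy satisfies*

$$
(1+\bar\eta a)^{-H}\Delta_a(\pi)\ \le\ U_a\big(\psi^{\rm DR}(\pi)\big)-V_{\rm Train}(\pi)\ \le\ (1+H\bar\eta a)\,\Delta_a(\pi).
$$

The proof is in Appendix A.3. Both factors remain bounded as $\eta\to0$, although the scores do not.

### 3.3 Exact Radii of the Three Scores

**Theorem 2.** (Exact radii.) *For all $a>0$, $\eta\in(0,1/2]$, and $H\ge1$, the extreme radii are as follows.*

| Score | Largest inner radius | Smallest outer radius |
|---|---|---|
| DM | $a$ | none exists |
| IPW | $0$ | $(1+a)^{H+1}\left(\dfrac{1+\bar\eta a}{1+\eta a}\right)^{H}-1$ |
| DR | $\dfrac{a}{1+H\bar\eta a}$ | $a(1+\bar\eta a)^H$ |

*All counterexamples have two treatments and finite support. Those for the outer radii can be chosen to satisfy $l\le dQ/dP\le u$, for any given $l<1<u$ with $u/l=\kappa$.*

The proof is in Appendix A.4. In particular, $b=a$ is not an outer radius for any of the three scores. As $a\to0$, the outer radius is $(1+2H\bar\eta)a+O(a^2)$ for IPW, whereas both DR radii are $a+O(a^2)$.

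The outer radius grows exponentially in $H$, although each subject is selected only once. The next result shows that this is not a defect of the doubly robust score.

**Proposition 2.** (Optimality among scores.) *Let $\psi$ assign to each $P$ and $\pi$ an integrable function of $O$ with mean $V_{\rm Train}(\pi)$. Suppose that $\psi$ is not conservative to first order, meaning that, for each $P$ and $\pi$,*

$$
U_{s}(\psi(\pi))\le\overline V_{s}(\pi)+o(s)\quad\text{as }s\downarrow0 .
$$

*Then, for every $a>0$, each outer radius of $\psi$ is at least $a_+$.*

The proof is in Appendix A.5. The doubly robust score satisfies the hypothesis, by Corollary 1, and attains the bound.

### 3.4 Calibration of the Corrected Uncertainty Set

In the parameters of [9], the correction is to use the doubly robust score, keep $l$, and replace $u$ by $u'=l(1+a_+)$. For a single decision,

$$
u'=u+(1-\eta)\,\frac{(u-l)^2}{l}. \tag{4}
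$$

The constant $\eta$ refers to the training propensities, so no further knowledge of the target population is needed. Replacing $1-\eta$ by $1$ is always safe. Since $\mathbb E[W\mid X_1]=\mathbb E[R\mid X_1]$ in Theorem 1, anything known about the target distribution of $X_1$ may be imposed on $W$ without losing validity.

If selection is known to leave the behavior policy unchanged, as when enrollment precedes randomization, then $c_H=1$. In that case the IPW and DR criteria need no correction. The DM criterion can still fail, because its counterexample in Appendix A.4 has a balanced weight.

## 4 Optimizing Generalizable Policies

We show that the true worst-case value can be hard to compute (Section 4.1) and then give guarantees for optimizing the corrected criterion (Section 4.2).

### 4.1 Hardness of the True Worst-Case Policy Value

**Proposition 3.** *Fix a rational $a>0$ and $H=1$. Let the input be a policy and a finitely supported $P$, both with rational entries, where the number of treatments is part of the input. Deciding whether $\overline V_a(\pi)\ge0$ is NP-hard.*

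The proof, in Appendix A.6, is a reduction from PARTITION and does not exclude approximation schemes. By contrast, both bounds in (3) are computed by sorting the scores [1, 9].

### 4.2 Guarantees for the Corrected Criterion

The corrected criterion differs from that of [9] only in the value of $u$, so their optimization procedure can be run on it without change. Its global minimizer is nearly minimax.

**Corollary 2.** (Near-minimax policies.) *Under Assumption 1, let $\bar\pi$ minimize $U_{a_+}(\psi^{\rm DR}(\pi))$ over a class $\Pi$. Then, for every $\pi\in\Pi$,*

$$
\overline V_a(\bar\pi)-\overline V_a(\pi)\ \le\ \Big(\frac{a_+}{a_-}-1\Big)\Delta_a(\pi)\ \le\ \Big(\frac{a_+}{a_-}-1\Big)\frac{(H+1)\,C\,a_+}{2}.
$$

The proof is in Appendix A.3. For fixed $H$, the right side is $O(Ca^2)$ as $a\to0$, uniformly in $\Pi$, $P$, and $\eta$.

We next return to the setting of [9], with $H=1$, two treatments, and $\pi(x)$ the probability of treatment. Given $n$ independent training records, let $\psi_i(\pi)$ be their doubly robust scores. Let $\hat\psi_i(\pi)$ be the scores computed from arbitrary estimates of the training nuisance functions. Define

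$$
\hat U_b(\pi)=\max_{w\in[1,1+b]^n}\frac{\sum_iw_i\hat\psi_i(\pi)}{\sum_iw_i},\qquad
\epsilon_n=\sup_{\pi\in\Pi}\frac1n\sum_{i=1}^n\big|\hat\psi_i(\pi)-\psi_i(\pi)\big| .
$$

Let $\mathfrak R_n(\Pi)=\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_i\sigma_i\pi(X_{1,i})$, with independent uniform signs $\sigma_i$. We assume that suprema over $\Pi$ are measurable.

**Theorem 3.** (Generalization bound with training nuisance functions.) *Suppose that Assumption 1 holds and that the target distribution is given by some $R\in\mathcal R_a$. Put $C_\eta=C(1+2/\eta)$. With probability at least $1-\delta$, all $\pi\in\Pi$ satisfy*

$$
V_R(\pi)\le\hat U_{a_+}(\pi)+(1+a_+)\left(\epsilon_n+4C_\eta\,\mathfrak R_n(\Pi)+3C_\eta\sqrt{\frac{\log(3/\delta)}{2n}}\right).
$$

The proof is in Appendix A.7. The error $\epsilon_n$ is measured against functions that the training data identify. It enters at first order, and we have not optimized the remainder. The radius is optimal: by Theorem 2, no bound with a vanishing remainder holds for all distributions at any $b<a_+$.

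## 5 Numerical Example

The failure at the nominal radius already occurs with a binary covariate and a binary outcome. Let $H=1$, and let the two treatments be equally likely in the training data, so that $\eta=1/2$.

| $(X,T,Y)$ | $(0,\text{either},0)$ | $(1,0,1)$ | $(1,1,1)$ | $(1,1,0)$ |
|---|---|---|---|---|
| Training probability | $30/36$ | $3/36$ | $1/36$ | $2/36$ |
| $\psi^{\rm DM}$ | $0$ | $1/3$ | $1/3$ | $1/3$ |
| $\psi^{\rm IPW}$ | $0$ | $0$ | $2$ | $0$ |
| $\psi^{\rm DR}$ | $0$ | $1/3$ | $5/3$ | $-1/3$ |

The scores are those of the policy that treats everyone. Suppose that bad outcomes are undersampled, with $R=1+aY$. For $\kappa=8$, this arises from selecting subjects with probability $1/9$ if $Y=1$ and $8/9$ if $Y=0$. Then $p=1/2$ and $\Gamma=8$, the value of $\Gamma$ highlighted in the simulation of [9]. Direct calculation gives the following values, rounded to three digits.

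| $\kappa$ | Target value | DM at $a$ | IPW at $a$ | DR at $a$ | IPW at its outer radius | DR at $a_+$ |
|---|---|---|---|---|---|---|
| 2 | 0.125 | 0.095 | 0.108 | 0.117 | 0.205 | 0.143 |
| 8 | 0.425 | 0.205 | 0.372 | 0.323 | 1.293 | 0.807 |

All three nominal criteria understate the target value. The corrected doubly robust bound is valid in both rows and is close for $\kappa=2$. For $\kappa=8$ it is loose, as a distribution-free correction can be on a particular distribution, while the corrected inverse propensity bound is vacuous.

## 6 Conclusion

When selection depends on treatment and outcome, worst-case reweighting must also account for the distortion of the nuisance functions. We have determined the exact cost for each of the three standard scores. For the doubly robust score it is of second order, and no score that avoids first-order conservatism has a smaller cost. For a single decision, the whole correction is formula (4).

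## A Mathematical Appendix

We use the Kantorovich inequality. If a random variable $m$ takes values in $[x,x']$ with $0<x<x'$, then

$$
1\le\mathbb E[m]\,\mathbb E[1/m]\le\frac{(x+x')^2}{4xx'} . \tag{5}
$$

The lower bound is Jensen's inequality. The upper bound follows from $m+xx'/m\le x+x'$ and the inequality of arithmetic and geometric means. It is attained exactly when $m$ equals each endpoint with probability $1/2$.

### A.1 Proof of Proposition 1

By Bayes' rule, the target probability of the observed treatment given $\mathcal F_h$ is $e_hm_h/r_h$. The inverse propensity form of the g-formula therefore gives

$$
V_R(\pi)=\frac{\mathbb E[R\,c_H\,\rho_HY]}{\mathbb E[R]}.
$$

We show by backward induction that $\mathbb E[Z\mid\mathcal F_{h+1}]=c_hr_{h+1}$. This holds for $h=H$, as $r_{H+1}=R$. If it holds for some $h\ge 1$, then

$$
\mathbb E[Z\mid\mathcal G_h]=c_hm_h=c_{h-1}r_h .
$$

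The right side is $\mathcal F_h$-measurable, so it also equals $\mathbb E[Z\mid\mathcal F_h]$. Thus $Z$ is balanced and $\mathbb E[Z\mid X_1]=r_1$, which proves (1).

Finally, $r_h=e_hm_h+(1-e_h)m'$, where $m'\in[1,\kappa]$ is the conditional mean of $R$ over the other treatments. Since $e_h\ge\eta$,

$$
\frac{1+\eta a}{\kappa}=\eta+\frac{\bar\eta}{\kappa}\ \le\ \frac{r_h}{m_h}\ \le\ \eta+\bar\eta\kappa=g .
$$

Multiplying these bounds proves the last claim. ∎

### A.2 Proof of Theorem 1

Call a sequence $d_0,\dots,d_H$ of bounded variables *adapted* if $d_0$ is constant and each later $d_h$ is $\mathcal G_h$-measurable. Call it a *treatment martingale* if, in addition, $\mathbb E[d_h\mid\mathcal F_h]=d_{h-1}$ for all $h\ge1$.

The first lemma states the two classical properties of the doubly robust score in the form we need.

**Lemma 1.** *Let $Z$ be balanced, and let $d$ be a treatment martingale with $d_0=0$. Then $W=Z+d_H$ satisfies $\mathbb E[W\mid X_1]=\mathbb E[Z\mid X_1]$ and*

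$$
\mathbb E[W\psi^{\rm DR}(\pi)]=\mathbb E[Z\psi^{\rm IPW}(\pi)]\quad\text{for all }\pi .
$$

*Proof.* The first claim follows from $\mathbb E[d_H\mid\mathcal F_1]=0$. Next,

$$
\psi^{\rm DR}-\psi^{\rm IPW}=\sum_{h=1}^H(\rho_{h-1}v_h-\rho_hq_h).
$$

The $h$-th term is $\mathcal G_h$-measurable and has mean zero given $\mathcal F_h$. Since $\mathbb E[Z\mid\mathcal G_h]$ is $\mathcal F_h$-measurable, this term is orthogonal to $Z$.

Now consider the filtration $\mathcal F_1\subset\mathcal G_1\subset\mathcal F_2\subset\dots\subset\mathcal F_{H+1}$. The variable $d_H$ is a sum of martingale differences at the steps from $\mathcal F_h$ to $\mathcal G_h$. The score $\psi^{\rm DR}$ is the sum of the $\mathcal F_1$-measurable $v_1$ and martingale differences at the steps from $\mathcal G_h$ to $\mathcal F_{h+1}$. Hence $\mathbb E[d_H\psi^{\rm DR}]=0$. ∎

The second lemma places a martingale between a supermartingale and a submartingale. This device is familiar from markets with bid-ask spreads [12].

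**Lemma 2.** *Let $\alpha_h\le\beta_h$ be adapted sequences with $\mathbb E[\alpha_h\mid\mathcal F_h]\le\alpha_{h-1}$ and $\mathbb E[\beta_h\mid\mathcal F_h]\ge\beta_{h-1}$. Then there is a treatment martingale $d$ with $d_0=\alpha_0$ and $\alpha_h\le d_h\le\beta_h$ for all $h$.*

*Proof.* Suppose that $d_{h-1}\in[\alpha_{h-1},\beta_{h-1}]$ has been constructed. It lies between $\mathbb E[\alpha_h\mid\mathcal F_h]$ and $\mathbb E[\beta_h\mid\mathcal F_h]$. With the convention $0/0=0$, the $\mathcal F_h$-measurable variable

$$
\theta_h=\frac{d_{h-1}-\mathbb E[\alpha_h\mid\mathcal F_h]}{\mathbb E[\beta_h-\alpha_h\mid\mathcal F_h]}
$$

therefore lies in $[0,1]$. Set $d_h=\alpha_h+\theta_h(\beta_h-\alpha_h)$. ∎

**Proof of part 1.** Fix $R\in\mathcal R_a$, and put $J=(\kappa+1)^2/(4\kappa)$. Applying (5) to $m_h$, conditionally on $\mathcal F_h$, gives

$$
c_{h-1}\le\mathbb E[c_h\mid\mathcal F_h]\le Jc_{h-1}. \tag{6}
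$$

We have $\kappa J-1=a+a^2/4\le ag$. Thus, for every integer $k\ge0$,

$$
J(1+ag^k)=1+(J-1)+aJg^k\le1+(\kappa J-1)g^k\le1+ag^{k+1}. \tag{7}
$$

Define

$$
\alpha_h=1-c_h,\qquad\beta_h=1+ag^H-(1+ag^{H-h})\,c_h .
$$

By Proposition 1, $\beta_h-\alpha_h=ag^{H-h}(g^h-c_h)\ge0$. The lower bound in (6) gives $\mathbb E[\alpha_h\mid\mathcal F_h]\le\alpha_{h-1}$. The upper bound in (6), together with (7), gives $\mathbb E[\beta_h\mid\mathcal F_h]\ge\beta_{h-1}$.

Let $d$ be given by Lemma 2, so that $d_0=0$, and put $W=c_HR+d_H$. Then

$$
1=c_H+\alpha_H\ \le\ W\ \le\ \kappa c_H+\beta_H=1+ag^H .
$$

Hence $W\in\mathcal R_{a_+}$. Proposition 1 and Lemma 1 give (2) and $\mathbb E[W\mid X_1]=\mathbb E[R\mid X_1]$. ∎

For part 2 we need one further inequality. For $z>s\ge0$, define

$$
\phi(z,s)=\frac1{z+1}\Big(1+\frac1{z-s}\Big).
$$

**Lemma 3.** *Let $\xi$ have mean zero and take values in $[-\tau,1-\tau]$, where $0\le\tau\le\bar\eta$. If $s\ge 0$ and $z>s+\bar\eta$, then $\mathbb E[\phi(z+\xi,s)]\le\phi(z,s+\bar\eta)$.*

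*Proof.* The function $\phi(\cdot,s)$ is convex, being a product of two positive, decreasing, convex functions. Hence

$$
\mathbb E[\phi(z+\xi,s)]\le(1-\tau)\,\phi(z-\tau,s)+\tau\,\phi(z+1-\tau,s).
$$

Put $y=z-s-\tau>0$ and $x=z+1-\tau\ge y+1$. Then

$$
\phi(z-\tau,s)=\frac{y+1}{y}\cdot\frac1x,\qquad
\phi(z+1-\tau,s)=\frac{y+1}{y}\cdot\frac{1-(y+1)^{-2}}{x+1}\le\frac{y+1}{y}\cdot\frac{x-1}{x^2}.
$$

Consequently,

$$
\mathbb E[\phi(z+\xi,s)]\le\frac{y+1}{y}\cdot\frac{x-\tau}{x^2}\le\frac{y+1}{y}\cdot\frac1{x+\tau}=\phi(z,s+\tau).
$$

The claim follows because $\phi$ increases in its second argument. ∎

**Proof of part 2.** Identity (2) is unchanged if $W$ is multiplied by a positive constant. We may thus assume that $z_0\le W\le z_0+1$, where $z_0=1/a_-=1/a+H\bar\eta$. Define

$$
\xi_h=\mathbb E[W\mid\mathcal F_h]-\mathbb E[W\mid\mathcal G_h],\qquad z_h=z_0+\sum_{j\le h}\xi_j,\qquad Z=W-z_0+z_H . \tag{8}
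$$

The sequence $z$ is a treatment martingale. The variable $Z$ is balanced, because $\mathbb E[Z\mid\mathcal G_h]=\mathbb E[W\mid\mathcal F_h]-z_0+z_{h-1}$ is $\mathcal F_h$-measurable. Lemma 1 gives

$$
\mathbb E[W]=\mathbb E[Z],\qquad\mathbb E[W\psi^{\rm DR}(\pi)]=\mathbb E[Z\psi^{\rm IPW}(\pi)]. \tag{9}
$$

By (1), it remains to find $R\in\mathcal R_a$ such that $c_HR$ is a positive constant multiple of $Z$.

Given $\mathcal F_h$, the variable $\xi_h$ has mean zero, and its finitely many values differ by at most $1$. Each value is $1-e_h$ times a difference of two conditional means of $W$, so it is at least $-\bar\eta$. Thus $\xi_h$ conditionally satisfies the hypothesis of Lemma 3, and

$$
z_h\ge1/a+(H-h)\bar\eta . \tag{10}
$$

Define

$$
\alpha_h=\phi\big(z_h,(H-h)\bar\eta\big),\qquad\beta_h=\frac{\kappa}{z_h+1}.
$$

By (10), $0<\alpha_h\le\beta_h$. Lemma 3 gives $\mathbb E[\alpha_h\mid\mathcal F_h]\le\alpha_{h-1}$, and Jensen's inequality gives $\mathbb E[\beta_h\mid\mathcal F_h]\ge\beta_{h-1}$. Lemma 2 yields a positive treatment martingale $\gamma$ with

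$$
\frac1{z_H}\le\gamma_H\le\frac{\kappa}{z_H+1}.
$$

Since $z_H\le Z\le z_H+1$, the variable $R=\gamma_HZ$ belongs to $\mathcal R_a$.

Write $Z_h=\mathbb E[Z\mid\mathcal F_h]$. We have $r_{H+1}=\gamma_HZ_{H+1}$. If $r_{h+1}=\gamma_hZ_{h+1}$, then $m_h=\gamma_hZ_h$ because $Z$ is balanced, and $r_h=\gamma_{h-1}Z_h$ because $\gamma$ is a treatment martingale. Hence $r_h/m_h=\gamma_{h-1}/\gamma_h$ for every $h$, and $c_HR=\gamma_0Z$. ∎

### A.3 Proofs of Corollaries 1 and 2

Write $x^+$ and $x^-$ for the positive and negative parts of $x$. For an integrable $\psi$ and $b>0$, the substitution $W=1+b\omega$ gives

$$
f(b):=\frac{U_b(\psi)-\mathbb E\psi}{b}=\sup_{0\le\omega\le1}\frac{\mathbb E[\omega(\psi-\mathbb E\psi)]}{1+b\,\mathbb E[\omega]} .
$$

The supremum may be restricted to $\omega$ with a nonnegative numerator. Hence $f$ is nonincreasing, and

$$
\frac{\mathbb E[(\psi-\mathbb E\psi)^+]}{1+b}\le f(b)\le\mathbb E[(\psi-\mathbb E\psi)^+]. \tag{11}
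$$

Take $\psi=\psi^{\rm DR}(\pi)$. Then (3) reads $a_-f(a_-)\le\Delta_a(\pi)\le a_+f(a_+)$. Since $a_-\le a\le a_+$,

$$
\frac{\Delta_a(\pi)}{a_+}\le f(a_+)\le f(a)\le f(a_-)\le\frac{\Delta_a(\pi)}{a_-}.
$$

Multiplying by $a$ proves Corollary 1. The same chain and the choice of $\bar\pi$ give

$$
\overline V_a(\bar\pi)\le U_{a_+}\big(\psi^{\rm DR}(\bar\pi)\big)\le U_{a_+}\big(\psi^{\rm DR}(\pi)\big)\le V_{\rm Train}(\pi)+\frac{a_+}{a_-}\Delta_a(\pi).
$$

This is the first inequality of Corollary 2.

For the second, note that a variable in $[-C,C]$ has mean absolute deviation at most $C$. We apply this to $v_1$, and to each $v_{h+1}$ given $\mathcal G_h$. Since $\mathbb E[\rho_h]=1$, we obtain $\mathbb E|\psi-\mathbb E\psi|\le(H+1)C$. Then (11) gives $\Delta_a(\pi)\le a_+(H+1)C/2$. ∎

### A.4 Proof of Theorem 2

**The stated radii are inner or outer.** For DR, this is (3). For IPW, the weight $Z$ in (1) lies between $((1+\eta a)/\kappa)^H$ and $\kappa g^H$. The ratio of these bounds is one plus the stated outer radius. The radius $0$ is inner because $U_0=V_{\rm Train}$. For DM, given $W\in\mathcal R_a$, put $R=\mathbb E[W\mid X_1]$. Then $V_R(\pi)=\mathbb E[Wv_1]/\mathbb E[W]$, so $a$ is inner.

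It remains to construct counterexamples. In each, the policy always gives treatment $1$, and $T_1,\dots,T_H$ are independent Bernoulli$(\eta)$ variables. Outcomes can be rescaled to meet the bound $C$. We use the equivalence

$$
U_b(\psi)\le0\iff(1+b)\,\mathbb E[\psi^+]\le\mathbb E[\psi^-]. \tag{12}
$$

**DM has no outer radius.** Let $Y$ be a uniform sign, independent of all other variables, so that $\psi^{\rm DM}=0$. The balanced weight $R=1+a\mathbf 1\{Y=1\}$ gives $V_R=a/(a+2)>0$.

**DM has no inner radius above $a$.** Let $Y=X_1$ be a uniform sign. Then $\overline V_a=a/(a+2)$ and $U_b(\psi^{\rm DM})=b/(b+2)$.

**IPW has no positive inner radius.** Let $Y\equiv1$, so that $\overline V_a=1$. The score $\rho_H$ is nonconstant with mean one. By (11), $U_b(\psi^{\rm IPW})>1$ for every $b>0$.

**A common construction for the other cases.** Let $X_1$ label a stratum. Let $X_2,\dots,X_H$ and an auxiliary variable $B$ be Bernoulli$(\varepsilon)$. All these variables and the treatments are independent. Let $A$ be the event that

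$$
T_1,X_2,T_2,\dots,X_H,T_H
$$

all equal $1$. Outside $A$, the first zero in this sequence is either a treatment or a covariate.

In a *chain stratum*, $Y=0$ outside $A$, and $Y$ is an injective function of $B$ on $A$. In such a stratum, $\psi^{\rm IPW}=\eta^{-H}Y$. If $Y$ also has mean zero on $A$, then $q_h$ and $v_h$ vanish there for all $h\le H$, so $\psi^{\rm DR}=\eta^{-H}Y$ as well.

For numbers $x$ and $x'$, define a weight on a chain stratum by

$$
w_{x,x'}=\begin{cases}
x'&\text{if the first zero is a treatment, or if $A$ occurs and $B=1$},\\
x&\text{if the first zero is a covariate, or if $A$ occurs and $B=0$}.
\end{cases}
$$

After any treatment, the next covariate (or $B$) is zero with probability $1-\varepsilon$. Hence, on $A$ and as $\varepsilon\to0$,

$$
\mathbb E[w_{x,x'}\mid\mathcal G_h]\to x,\qquad\mathbb E[w_{x,x'}\mid\mathcal F_h]\to\eta x+\bar\eta x' . \tag{13}
$$

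Within a stratum, $c_H$ is constant on $A$ for every $R$. Denote this constant by $c^\uparrow$ for $R=w_{1,\kappa}$ and by $c^\downarrow$ for $R=w_{\kappa,1}$. By (13),

$$
c^\uparrow\to g^H,\qquad c^\downarrow\to\big((1+\eta a)/\kappa\big)^H .
$$

**IPW has no smaller outer radius.** Take two chain strata of equal probability. In the first, let $Y=B$ on $A$ and $R=w_{1,\kappa}$. In the second, let $Y=-(1+b)B$ on $A$ and $R=w_{\kappa,1}$.

By (12), $U_b(\psi^{\rm IPW})\le0$. By (1), $V_R$ has the sign of $\kappa c^\uparrow-(1+b)c^\downarrow$. If $b$ is below the stated radius, this is positive for small $\varepsilon$.

**DR has no outer radius below $a_+$.** Take a chain stratum of probability $\lambda\in(0,1)$, with $Y=B-\varepsilon$ on $A$ and $R=w_{1,\kappa}$. It contributes

$$
K=\lambda\,P(A)\,\eta^{-H}\varepsilon(1-\varepsilon)
$$

to each of $\mathbb E[(\psi^{\rm DR})^+]$ and $\mathbb E[(\psi^{\rm DR})^-]$. Since $R=1+aB$ on $A$, it contributes $ac^\uparrow K$ to the numerator in (1).

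In a second stratum, let $R=1$ and let $Y$ equal the constant $-bK/(1-\lambda)$. There $\psi^{\rm DR}=Y$, so (12) gives $U_b(\psi^{\rm DR})\le0$. The numerator in (1) is $(ac^\uparrow-b)K$. If $b<a_+$, this is positive for small $\varepsilon$.

**DR has no inner radius above $a_-$.** Take a single chain stratum. On $A$, let $Y=1$ if $B=0$ and $Y=-\kappa(1-\varepsilon)/\varepsilon$ if $B=1$. Every $R\in\mathcal R_a$ satisfies $\mathbb E[RY\mid A]\le0$. Since $c_H$ is constant on $A$, (1) gives $\overline V_a\le0$.

Now let $b>a_-$, $z_0=1/b$, and $W=w_{z_0+1,z_0}$, so that $bW\in\mathcal R_b$. Define $z_H$ and $Z$ by (8). Identity (9) still holds, since Lemma 1 does not require positivity. On $A$, the variable $z_H$ equals a constant $\zeta$, and $Z=\zeta+1-B$. Therefore,

$$
\mathbb E[W\psi^{\rm DR}]=\mathbb E[Z\psi^{\rm IPW}]=P(A)\,\eta^{-H}(1-\varepsilon)(1-a\zeta).
$$

By (13), $\zeta\to1/b-H\bar\eta<1/a$. Thus $U_b(\psi^{\rm DR})>0$ for small $\varepsilon$.

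**Normalization.** Each counterexample for an outer radius has $U_b\le0<V_R$. Add a stratum with $Y\equiv0$ and a constant weight. All three scores vanish on it, so both inequalities persist.

Since $1<1/l<\kappa$, we can give this stratum probability close to one and choose its weight in $[1,\kappa]$ so that $\mathbb E[R]=1/l$. Then $dQ/dP=lR\in[l,u]$. ∎

### A.5 Proof of Proposition 2

Write $V=V_{\rm Train}(\pi)$. The hypothesis, (3), and (11) give

$$
\frac{s}{1+s}\,\mathbb E[(\psi-V)^+]\le s(1+\bar\eta s)^H\,\mathbb E[(\psi^{\rm DR}-V)^+]+o(s).
$$

Dividing by $s$ and letting $s\to0$ shows that $\mathbb E[(\psi-V)^+]\le\mathbb E[(\psi^{\rm DR}-V)^+]$.

Take the counterexample for the outer DR radius in Appendix A.4, but with $Y\equiv0$ in the second stratum. Then $V=0$ and $\mathbb E[(\psi^{\rm DR})^+]=K$, so (11) gives $U_b(\psi)\le bK$. On the other hand, $\mathbb E[R]\le1+\lambda a$, and hence

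$$
\overline V_a\ge\frac{ac^\uparrow K}{1+\lambda a}.
$$

An outer radius must therefore satisfy $b\ge ac^\uparrow/(1+\lambda a)$. Letting $\varepsilon$ and $\lambda$ tend to zero gives $b\ge a_+$. ∎

### A.6 Proof of Proposition 3

An instance of PARTITION consists of positive rationals $p_1,\dots,p_N$ with sum one. It is NP-complete to decide whether some subset has sum $1/2$.

Let $X_1$ be uniform on $\{0,1\}$. Let both $P$ and $\pi$ choose treatment $t$ with probability $p_t$. Put $\underline m=(\kappa+1)/2$ and $y=(\underline m+\kappa)^2/(8\underline m)$. If $X_1=0$, let $Y=-y$. If $X_1=1$, let $Y$ be Bernoulli$(1/2)$, independent of the treatment.

We maximize the numerator in (1). On $\{X_1=0\}$, the best weight is $R=1$. On $\{X_1=1\}$, let $R_{t0}$ and $R_{t1}$ be the weights of the two outcomes under treatment $t$, and put $m_t=(R_{t0}+R_{t1})/2$. Twice the numerator is

$$
-y+\Big(\sum_tp_tm_t\Big)\Big(\sum_tp_t\frac{R_{t1}}{2m_t}\Big).
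$$

Both factors increase in $R_{t1}$, so we may set $R_{t1}=\kappa$. The maximum is then

$$
-y+\frac\kappa2\max_{m\in[\underline m,\kappa]^N}\Big(\sum_tp_tm_t\Big)\Big(\sum_t\frac{p_t}{m_t}\Big).
$$

By (5), this is at most zero, with equality exactly when some subset of the $p_t$ has sum $1/2$. The supremum defining $\overline V_a(\pi)$ is attained, by compactness. Hence $\overline V_a(\pi)\ge0$ exactly when the instance has a solution. ∎

### A.7 Proof of Theorem 3

Let $W$ be given by part 1 of Theorem 1. Write $W_i=W(O_i)$, $\overline W=\frac1n\sum_iW_i$, $L=1+a_+$, and $t=\sqrt{\log(3/\delta)/(2n)}$. Define

$$
G=\sup_{\pi\in\Pi}\Big\{\mathbb E[W\psi^{\rm DR}(\pi)]-\frac1n\sum_iW_i\psi_i(\pi)\Big\}.
$$

By (2) and $|V_R(\pi)|\le C$, every $\pi\in\Pi$ satisfies

$$
\frac1n\sum_iW_i\big(V_R(\pi)-\hat\psi_i(\pi)\big)\le C\,\big|\overline W-\mathbb E[W]\big|+G+L\epsilon_n . \tag{14}
$$

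By Hoeffding's inequality [3], $|\overline W-\mathbb E[W]|\le Lt$ with probability at least $1-2\delta/3$.

The term $W_i\psi_i(\pi)$ is bounded by $LC_\eta$ in absolute value. It is affine in $\pi(X_{1,i})$, with slope at most $2LC_\eta$ in absolute value. Symmetrization and contraction [20, Lemmas 26.2 and 26.9] give $\mathbb E[G]\le4LC_\eta\mathfrak R_n(\Pi)$. Changing one record changes $G$ by at most $2LC_\eta/n$. By McDiarmid's inequality [3], $G\le\mathbb E[G]+2LC_\eta t$ with probability at least $1-\delta/3$.

On the intersection of the two events, the right side of (14) is at most

$$
L\big(\epsilon_n+4C_\eta\mathfrak R_n(\Pi)+3C_\eta t\big).
$$

This bound is nonnegative, so it still holds after the left side of (14) is divided by $\overline W\ge1$. Since $(W_1,\dots,W_n)$ is feasible in the maximum defining $\hat U_{a_+}(\pi)$, the theorem follows. ∎
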